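# Computing the Certain Beliefs of a Priority Trust Network in Linear Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Members of a community database often disagree, and *trust mappings* with priorities let each of them say whose data to accept. Gatterbauer and Suciu gave these mappings a semantics based on *stable solutions*. They computed the possible and certain values of all $n$ users of a binary trust network in time $O(n^2)$, and doubted that a faster algorithm exists.

This paper gives an optimal algorithm. Every priority trust network has a unique subnetwork, its *core*, in which conflict resolution is plain reachability. Given each user's mappings in priority order, one depth-first search finds the core and all certain values in deterministic linear time, with any number of parents and with ties. For binary networks, all possible values can be listed in time linear in the input plus the output. We also place the problem in NC, give upper and conditional lower bounds for Skeptic constraints on binary networks without ties, and prove that checking whether two users always agree is coNP-complete.

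## 1. INTRODUCTION

When many people curate one database, few of them have a first-hand opinion on any given item. The others rely on colleagues, who may in turn rely on them. Gatterbauer and Suciu [9] model this by a network in which each user ranks the users she trusts. A stable solution assigns values to users so that the rankings are respected and every value can be traced to someone who asserted it. A value is *possible* for a user if she holds it in some stable solution, and *certain* if she holds it in all of them.

**EXAMPLE 1.1 (HERBARIUM).** *Five curators identify a specimen:*

| User | Own opinion | First choice | Second choice |
|---|---|---|---|
| Ann | oak | | |
| Ben | elm | | |
| Cem | | Ann | Dee |
| Dee | | Eve | Cem |
| Eve | | Dee | Ben |

*Cem certainly believes* oak. *Dee and Eve must agree, and can settle on either value. The chain Ben → Eve → Dee → Cem never delivers* elm *to Cem. Once the mapping Dee → Cem is deleted, however, each curator's possible values are exactly those that can reach that curator.*

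The main theorem of [9] (Theorem 2.12) resolves a *binary* network, in which users have at most two parents, in time $O(n^2)$. Its algorithm repeatedly computes the strongly connected components (SCCs) of the unresolved users, and takes quadratic time even with two values. The authors doubted that any algorithm is faster on all networks [9, App. B.5], and we know of no later improvement. One could maintain the SCCs with a general decremental data structure, but the published bounds for these are $O(n\log^4 n)$ in expectation [3] and $n^{1+o(1)}$ deterministically [4].

We show that no SCC ever needs to be recomputed. What happened in Example 1.1 happens in every network: after a canonical set of mappings is deleted, priorities no longer affect the possible values. A search that follows higher priorities first recognizes these mappings before it would traverse them.

For a network with $n$ users and $m$ mappings, our contributions are:

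- We compute all certain values in time $O(n+m)$, given each user's mappings in priority order. For binary networks we list all possible values in time $O(n+K)$, where $K$ is the size of the output (Sect. 2).
- We prove that questions about *pairs* of users are NP- or coNP-complete. Unless P = NP, this refutes the $O(n^4)$ bound of [9, Prop. 2.13] (Sect. 2.4).
- For Skeptic constraints on binary networks without ties, we give an $O(kn)$ algorithm, where $k$ is the number of asserted values. If users whom no asserted value can reach have no parents, certain values take only $O(n)$ time. Possible values still need essentially quadratic time in that case, under the Orthogonal Vectors Hypothesis (Sect. 3).
- Without constraints, we resolve any number of objects with $O(\log n)$ linear-recursive queries, and show that the problem is in NC (Sect. 4).

## 2. BASIC CONFLICT RESOLUTION

We first recall the model of [9] for a single object without constraints.

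**DEFINITION 2.1 (TRUST NETWORK).** *A priority trust network $TN=(U,E,b_0)$ consists of users $U$, mappings $E$, and a partial function $b_0$ from users to a set $D$ of values. A mapping $e=(z,p,x)$ is an edge $z\to x$ from the* parent *$z$ to the* child *$x$ with priority $p$. Users on which $b_0$ is defined are* roots. *We write*
$$\mathsf{hi}(e)=\{z' \mid (z',p',x)\in E,\ p'>p\}.$$

A network is *binary* if at most two mappings enter each user. If there are two, with different priorities, the higher one comes from the *preferred* parent.

In [9], a root keeps her own value, and a user has a belief exactly when she is reachable from a root. We therefore *normalize* every network, in linear time, by deleting the mappings into roots and the users that no root reaches. Definition 2.4 of [9] then reads as follows.

**DEFINITION 2.2 (STABLE SOLUTION).** *Let $b:U\to D$ extend $b_0$. A mapping $e=(z,p,x)$ is* live *if $b(y)=b(x)$ for all $y\in\{z\}\cup\mathsf{hi}(e)$. The function $b$ is a* stable solution *if every user is reached from a root by a path of live mappings, called a* lineage.

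### 2.1 Problem Statements

Let $\mathsf{poss}(x)$ and $\mathsf{cert}(x)$ be the sets of values that $x$ takes in some stable solution and in every stable solution, respectively. We want to compute them for all $x$. The total size $K=\sum_x|\mathsf{poss}(x)|$ can be quadratic, so we also want a representation of the possible values that has linear size.

We assume that values are coded as integers of magnitude at most the input size, and that each user's mappings are listed by decreasing priority. The latter costs nothing for binary networks; otherwise, unsorted lists must be sorted first.

### 2.2 The Core of a Trust Network

For $F\subseteq E$, let $[x]_F$ be the SCC of $x$ in the graph $(U,F)$. An *$F$-ancestor* of $x$ is a user with a path to $x$ in $F$, including $x$ itself.

**DEFINITION 2.3 (CORE).** *A set $F\subseteq E$ is a* core *if, for every mapping $e=(z,p,x)\in E$,*
$$e\in F\iff \mathsf{hi}(e)\subseteq[x]_F .$$

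Thus $x$ consults a parent only when all the parents she ranks higher depend on $x$ in turn. The definition is circular, because dependence is measured in $F$ itself.

**EXAMPLE 2.4 (NESTED CYCLES).** *Take two roots $x_0$ and $r$, and users $x_i,y_i,z_i$ for $1\le i\le t$. User $z_i$ prefers $x_{i-1}$ and has second parent $x_t$. Users $x_i$ and $y_i$ prefer each other and have second parents $z_i$ and $r$, respectively. The case $t=1$ is Example 1.1.*

*The non-roots form one SCC of $E$. The algorithm of [9] resolves three of them per SCC computation and takes $\Theta(t^2)$ time. The core consists of all mappings except the $t$ mappings $x_t\to z_i$.*

**THEOREM 2.5 (CORE).** *Every normalized trust network has exactly one core $F$, and*
$$\mathsf{poss}(x)=\{b_0(r)\mid r \text{ is a root and an $F$-ancestor of } x\}.$$
*For each value $v$, there is a single stable solution that assigns $v$ to all users for whom $v$ is possible.*

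We prove this in Appendix A.1. In particular, a stable solution exists. Hence $\mathsf{cert}(x)=\mathsf{poss}(x)$ if the latter is a singleton, and $\mathsf{cert}(x)=\emptyset$ otherwise.

### 2.3 A Linear-Time Algorithm

Algorithm 1 is Tarjan's SCC algorithm [11], run from children to parents, with two added tests. Line S2 notices that a parent of $x$ lies in a finished SCC. Line S1 then skips all mappings into $x$ of strictly lower priority.

```
Algorithm 1: Core Algorithm
Input:  a normalized trust network
Output: its core F

    F ← ∅;  t ← 0;  mark all users new
    foreach user x do: if x is new then Visit(x)

    procedure Visit(x)
I     t ← t+1;  num(x) ← t;  low(x) ← t
      push x;  mark x open
      cut ← −∞                            (local variable)
M     foreach mapping (z,p,x), by decreasing p, do
S1      if p < cut then exit the loop
        add (z,p,x) to F
        if z is new then
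          Visit(z);  low(x) ← min(low(x), low(z))
        else if z is open then
          low(x) ← min(low(x), num(z))
S2      if z is closed then cut ← p
C     if low(x) = num(x) then
        pop all users down to and including x;  mark them closed
```

In Example 1.1, start at Dee. The search visits Eve, who finds her first choice Dee open and therefore also consults Ben. Back at Dee, Eve is still open, so Dee consults Cem. Cem visits Ann, who is closed on return, and so Cem skips Dee.

**THEOREM 2.6 (LINEAR-TIME RESOLUTION).** *Consider a trust network with $n$ users and $m$ mappings, listed in priority order, with ties allowed. Let at most $\Delta$ mappings enter any user. The following can be computed deterministically:*

*(a) the core, and $\mathsf{cert}(x)$ for all $x$, in time $O(n+m)$;*

*(b) $\mathsf{poss}(x)$ for all $x$ in time $O(n+m+\Delta K)$, which is $O(n+K)$ for binary networks;*

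*(c) for a given value $v$, a stable solution assigning $v$ wherever it is possible, together with a forest of lineages, in time $O(n+m)$.*

**PROOF.** Algorithm 1 handles each user and each mapping at most once. We prove in Appendix A.2 that it outputs the core and closes the SCCs of the core in topological order.

By Theorem 2.5, all users of an SCC have the same possible values. A root forms an SCC by itself. For any other SCC $S$, the possible values are the union of $\mathsf{poss}(z)$ over the core mappings $z\to y$ that enter $S$.

For (a), label each SCC with its only possible value or with the symbol "several". This takes constant time per mapping.

For (b), form the unions explicitly, removing duplicates with a time-stamped array indexed by values. The mapping $z\to y$ costs $|\mathsf{poss}(z)|\le|\mathsf{poss}(y)|$, so the total is $O(\Delta K)$.

Part (c) is the construction in Lemma A.3. □

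### 2.4 Discussion and Extensions

**Local queries.** A call Visit$(x)$ on a fresh network visits exactly the core ancestors of $x$, and so finds $\mathsf{poss}(x)$. The core depends on who the roots are but not on their values. It therefore remains valid when a root changes her value.

**Ties.** We treat large in-degrees directly, because the binarization of [9, App. B.3] can change the stable solutions when there are ties. Let $x$ have two tied top parents, a root with value $w$ and a user $a$ whose only parent is $x$. Let $x$ also have a lower parent, a root with value $u\ne w$. That last mapping is never live, so $w$ is certain at $x$.

Binarization routes the two tied parents through a new user $y$, whom $x$ prefers. Then $b(x)=b(a)=b(y)=u$ becomes stable.

**Pairs of users.** The core answers questions about one user at a time. Questions about two users are hard.

**THEOREM 2.7 (PAIR QUERIES).** *The following hold even for binary networks with two roots and no ties:*

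*(a) Deciding whether some stable solution has $b(x)=v$ and $b(y)=w$ is NP-complete.*

*(b) Deciding whether $b(x)=b(y)$ in all stable solutions is coNP-complete.*

The proof is in Appendix A.3. Proposition 2.13 of [9] gives a polynomial bound for these questions. Its proof contracts users joined by preferred mappings. Such users do hold equal values, but the contraction lets a lineage traverse a preferred mapping backwards.

## 3. CONFLICT RESOLUTION WITH CONSTRAINTS

We now consider the Skeptic paradigm in the setting of [9, Def. 3.3 and Thm. 3.5], where the stated running time is $O(n^2)$. Throughout this section, networks are binary and have no ties. Any user may assert a positive belief $v+$ or a set of negative beliefs $v-$.

### 3.1 One Network per Value

We write a Skeptic belief set as a partial function from $D$ to $\{+,-\}$. It is *normal* if it has no entry $+$, or if it is $+$ at one value and $-$ at all others. Let $B_0(x)$ be the normal form of the explicit beliefs of $x$. Thus asserting $v+$ also asserts $w-$ for all $w\neq v$.

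In this notation, the Skeptic preferred union of [9] takes the first defined entry at each value. Indeed, a positive first argument is left unchanged, and two negative sets are united. A negative set followed by $v+$ yields all negatives if it contains $v-$, and the normal form of $v+$ otherwise. The definition in [9] thus becomes the following.

**DEFINITION 3.1 (SKEPTIC SOLUTION).** *A Skeptic solution assigns a normal $B(x)$ to every user so that, for all $x$ and $v$:*

*(1) $B(x)[v]$ is the first defined entry, if any, among $B_0(x)[v]$ and the entries $B(y)[v]$ of the parents $y$ of $x$ in priority order;*

*(2) if $B(x)[v]=\sigma$, then some path to $x$ starts at a user $x_0$ with $B_0(x_0)[v]=\sigma$ and has $B(\cdot)[v]=\sigma$ throughout.*

Let $TN_v$ be the normalized network without constraints that is obtained from the same graph and the explicit values $B_0(x)[v]\in\{+,-\}$. The networks $TN_v$ are coupled, because a user cannot be positive in two of them. This coupling does not affect possibility or certainty.

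**THEOREM 3.2 (DECOMPOSITION).** *For $\sigma\in\{+,-\}$, the belief $v\sigma$ is possible (certain) at $x$ under Skeptic if and only if $\sigma$ is possible (certain) at $x$ in $TN_v$.*

### 3.2 The Complexities

Let $A$ be the set of users reachable from a positive explicit belief. We call the network *flat* if no user outside $A$ has a parent. Constraints may then be placed anywhere in $A$ and at users without parents.

We count a lookup of $B_0(x)[v]$ as one step. If the constraints are given as lists of total length $L$, the lookups can be batched at an additional cost of $O(L)$.

**THEOREM 3.3 (SKEPTIC RESOLUTION).** *Consider a binary network without ties in which $k\ge1$ distinct values are asserted positively.*

*(a) All possible and certain positive beliefs can be computed in time $O(kn)$.*

*(b) If the network is flat, all certain positive beliefs can be computed in time $O(n)$.*

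Part (a) follows by applying Theorem 2.6 to the $k$ two-valued networks $TN_v$. We prove Theorem 3.2 and part (b) in Appendix A.4.

An analogue of Theorem 2.6(b) is unlikely. The *Orthogonal Vectors Hypothesis* (OVH) concerns the problem of finding an orthogonal pair across two sets of $N$ vectors in $\{0,1\}^d$. It states that, for every $\varepsilon>0$, no algorithm decides this problem in time $N^{2-\varepsilon}\,\mathrm{poly}(d)$. It follows from the Strong Exponential Time Hypothesis [12].

**THEOREM 3.4 (SKEPTIC LOWER BOUND).** *Assume OVH and let $\varepsilon>0$. Even on flat binary networks without ties, no algorithm decides in time $O((n+L)^{2-\varepsilon})$ whether a given user has a possible positive belief. Nor can all $K$ possible positive beliefs be listed in time $O((n+L+K)^{2-\varepsilon})$.*

The proof is in Appendix A.5.

## 4. EXTENSION TO BULK PROCESSING

We return to networks without constraints. The bulk method of [9] issues a linear number of SQL statements. It assumes that all objects have the same mappings and the same roots. Under these assumptions all objects share one core, so Algorithm 1 finds a schedule for such statements in linear time.

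With recursive queries, neither assumption is needed. We build the core in rounds, starting from $G_0=\emptyset$. Given $G_i\subseteq E$, define for each user $s$:

- $\mathsf{desc}_i(s)$ is the set of users reachable from $s$ in $G_i$, including $s$. A mapping $e$ is *eligible* for $s$ if $\mathsf{hi}(e)\subseteq\mathsf{desc}_i(s)$.
- $W_i(s)$ is the least set that contains $s$ and is closed under this rule: if $(z,p,x)$ is eligible, $x\in W_i(s)$ and $z\in\mathsf{desc}_i(s)$, then $z\in W_i(s)$.
- $N_i(s)$ is the set of eligible mappings whose child lies in $W_i(s)$.

Then set $G_{i+1}=\bigcup_s N_i(s)$.

**THEOREM 4.1 (LOGARITHMICALLY MANY ROUNDS).** *In every normalized trust network, $G_i$ is the core for $i=2\lfloor\log_2 n\rfloor+2$.*

We prove this in Appendix A.6. A round consists of two reachability queries, which need only linear recursion, and a constant number of non-recursive queries. Normalization and the final computation of $\mathsf{poss}$ take one more reachability query each.

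If every relation also carries the object's key, then $O(\log n)$ statements resolve all objects at once, whatever their mappings and roots. This bounds the number of statements only: the intermediate relations can have quadratic size per object.

Reachability takes $O(\log n)$ time on a CRCW PRAM with polynomially many processors. Possible and certain values can therefore be computed in parallel time $O(\log^2 n)$, and the problem is in NC.

## 5. RELATED WORK

The model, the oscillator gadget, and the idea of flooding an SCC with one incoming value are due to Gatterbauer and Suciu [9]. The core, the cutoff rule that finds it, and the bounds derived from it are the contributions of this paper.

Repeatedly removing an SCC together with the vertices it forces is also how *end components of Markov decision processes* are computed. Chatterjee et al. [7] implement that loop in near-linear expected time using decremental SCCs [3]. Our cutoff rule relies on the structure of trust mappings, and we claim no improvement for such processes. Quadratic conditional lower bounds for reachability with many targets, similar in spirit to Theorem 3.4, appear in [6].

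Searches in which *edges become available as cycles are found* are known from optimum branchings [8] and from Allamigeon's almost-linear algorithm for the terminal SCCs of a directed hypergraph [1]. The latter also extends Tarjan's algorithm, and is the closest technique we know. Computing branchings in few parallel rounds goes back to Lovász [10].

In *liquid democracy*, Bentert et al. [2] use reachability to find the largest and smallest sets of supporters of an alternative when delegations are unranked. Theorem 2.5 reduces the prioritized problem to this case. Work on ranked delegations [5] uses similar graphs, but studies rules that select delegation paths.

## 6. CONCLUSIONS

Without constraints, the certain values of a trust network with sorted mappings can be computed in optimal linear time. For binary networks, the possible values can be listed in time linear in the input and output. Pair queries are NP- or coNP-complete, and under OVH, possible values with Skeptic constraints need essentially quadratic time. We leave open whether certain values under Skeptic can be found in subquadratic time on networks that are not flat. All our results are worst-case bounds, and we report no experiments.

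# APPENDIX

## A. PROOFS

### A.1 The core

Section A.2 shows, independently of this section, that a core exists. Fix a core $F$ and a topological order of its SCCs. Let $R(x)$ be the set of values of the roots that are $F$-ancestors of $x$.

**LEMMA A.1 (ENTRY).** *If $e=(z,p,y)\in E\setminus F$, then $F$ contains a mapping $z'\to y$ with $z'\in\mathsf{hi}(e)\setminus[y]_F$.*

**PROOF.** Since $e\notin F$, we have $\mathsf{hi}(e)\not\subseteq[y]_F$. Let $e'$ have maximum priority among the mappings into $y$ from outside $[y]_F$. Its priority exceeds $p$, so its parent lies in $\mathsf{hi}(e)$. Also $\mathsf{hi}(e')\subseteq[y]_F$, so $e'\in F$. □

Call $X\subseteq U$ *$v$-supported* if every member of $X$ is reached from a root with value $v$ by a path inside $X$ whose mappings $e$ all satisfy $\mathsf{hi}(e)\subseteq X$. If $b$ is stable, then $b^{-1}(v)$ is $v$-supported.

**LEMMA A.2 (SUPPORT).** *If $X$ is $v$-supported, then $v\in R(x)$ for all $x\in X$.*

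**PROOF.** We use induction along the topological order. If $x$ is a root, its path is trivial and $b_0(x)=v$.

Otherwise $S=[x]_F$ contains no root, so the path to $x$ enters $S$ by some mapping $e=(z,p,y)$. If $e\in F$, put $z'=z$. If not, take $z'$ from Lemma A.1. In both cases $z'\in X\setminus S$, and $F$ contains a mapping $z'\to y$. By induction, $v\in R(z')\subseteq R(x)$. □

**LEMMA A.3 (FLOODING).** *For every $v$ there is a stable solution $b$ with $b(x)=v$ whenever $v\in R(x)$. Given $F$, it can be found, with lineages, in linear time.*

**PROOF.** Let $S$ be an SCC that is not a root. By normalization, some mapping of $E$ enters $S$, and by Lemma A.1 some mapping of $F$ does too. Choose such a mapping $e_S=(z,p,y)\in F$. If $v\in R(y)$, we can and do make the choice so that $v\in R(z)$. In topological order, give all of $S$ the value $b(z)$. By induction, $b(x)=v$ whenever $v\in R(x)$.

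Every $e\in F$ with child in $S$ has $\mathsf{hi}(e)\subseteq S$. Hence $e_S$ and all mappings of $F$ inside $S$ are live. A lineage of $z$, followed by $e_S$ and a search tree of $S$ rooted at $y$, gives lineages for all of $S$.

One search from the roots with value $v$ finds the users $x$ with $v\in R(x)$. The remaining steps also take linear time. □

**PROOF OF THEOREM 2.5.** Lemmas A.2 and A.3 give $\mathsf{poss}=R$ and the last claim.

For uniqueness, let $F'$ be a core with $F'\not\subseteq F$. Choose $e=(z,p,y)\in F'\setminus F$ with $[y]_F$ earliest in the order, and take $z'$ from Lemma A.1. All $F$-ancestors of $z'$ lie in SCCs before $[y]_F$. By the choice of $e$, every mapping of $F'$ into one of them belongs to $F$. So every $F'$-ancestor of $z'$ is an $F$-ancestor of $z'$, and $y$ is not among them.

But $e\in F'$ and $z'\in\mathsf{hi}(e)$ imply $z'\in[y]_{F'}$, a contradiction. Thus $F'\subseteq F$, and equality follows by symmetry. □

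### A.2 Correctness of Algorithm 1

Let $F$ be the final output. The run is exactly a run of Tarjan's algorithm on the reverse of the fixed graph $(U,F)$, with adjacency lists in the order scanned. We use its standard guarantee [11]: each SCC is closed all at once, at the end of the call for its first visited member, and after all other SCCs that it reaches in the searched graph. In particular, the SCCs of $F$ are closed in topological order.

**LEMMA A.4 (OPEN PARENTS).** *When line S2 is reached for $(z,p,x)$, the user $z$ is open if $z\in[x]_F$, and closed otherwise.*

**PROOF.** At this moment $x$ is open and $z$ is not new. If $z$ is closed, then so is its whole SCC, which therefore does not contain $x$.

If $z$ is open, let $r$ be the first visited member of $[z]_F$. The call Visit$(r)$ has begun and has not ended, so it is the current call or encloses it. The chain of recursive calls gives a path from $x$ to $r$ in $F$. Also $r$ reaches $z$ in $F$, and $z\to x$ is in $F$. Hence $z\in[x]_F$. □

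So line S2 sets `cut` exactly at the scanned mappings whose parent is outside $[x]_F$. If $x$ has no parent outside $[x]_F$, all its mappings are scanned. Otherwise let $p^*$ be the largest priority of a mapping into $x$ from outside $[x]_F$. Then exactly the mappings of priority at least $p^*$ are scanned. In both cases, a mapping $e$ into $x$ is scanned if and only if $\mathsf{hi}(e)\subseteq[x]_F$. Thus $F$ is a core. □

### A.3 Pair queries

**PROOF OF THEOREM 2.7.** Stability can be checked in polynomial time, which gives membership in NP and coNP.

For hardness, take a 3-CNF formula. Let $\Lambda$ consist of the literals $X_i,\neg X_i$ of all variables and two extra elements $s,t$. Form two lists of subsets of $\Lambda$:

- List 1 consists of the clauses, followed by $\{s\}$.
- List 0 consists of the pairs $\{X_i,\neg X_i\}$, followed by $\{t\}$.

**Construction.** Create roots $r_0,r_1$ with values $0,1$. For each $\ell\in\Lambda$, create two users $c_\ell,c'_\ell$ who prefer each other.

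A *relay* with owner $\ell$ and inputs $z_1,\dots,z_q$ consists of new users $u_1,\dots,u_q$. User $u_1$ prefers $c_\ell$, and each later $u_h$ prefers $u_{h-1}$. The second parent of $u_h$ is $z_h$. The *output* of the relay is $u_q$.

For $\gamma\in\{0,1\}$, build a *track* with one layer for each set $Q$ in list $\gamma$. The layer has one relay for each $\ell\in Q$, owned by $\ell$. Its inputs are all outputs of the previous layer, or just $r_\gamma$ in the first layer. The last layer has a single output $o_\gamma$. Finally, make $o_1$ the second parent of every $c_\ell$, and $o_0$ the second parent of every $c'_\ell$.

The network is binary and normalized, has no ties, and has linear size.

**Stable solutions.** In a stable solution every non-root agrees with her preferred parent, because the last mapping of her lineage is live. So the solution is induced by a coloring $\chi:\Lambda\to\{0,1\}$ that gives the value $\chi(\ell)$ to $c_\ell$, $c'_\ell$ and all relays owned by $\ell$. Under such an assignment, a mapping is live exactly when its ends agree. We claim that $\chi$ induces a stable solution if and only if

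(∗) for each color $\gamma$ used by $\chi$, every set in list $\gamma$ has an element of color $\gamma$.

Suppose the solution is stable and $\chi(\ell)=\gamma$. The lineage of $c_\ell$ starts at $r_\gamma$. Every path from $r_\gamma$ to $c_\ell$ meets all layers of track $\gamma$, which gives (∗).

Conversely, assume (∗) and let $\gamma$ be a color in use. Choose a relay of color $\gamma$ in each layer of track $\gamma$. These relays carry a live path from $r_\gamma$ to $o_\gamma$. For each $\ell$ of color $\gamma$, the path extends to $c_\ell$ and $c'_\ell$, and from there along preferred mappings to all relays of $\ell$. This proves the claim.

**Reduction.** A satisfying assignment, extended by $\chi(s)=1$ and $\chi(t)=0$, satisfies (∗). Conversely, suppose that (∗) holds and $\chi(s)\ne\chi(t)$. Then the literals of color 1 meet every clause and contain no complementary pair, so the formula is satisfiable. Both parts follow with $x=c_s$, $y=c_t$, $v=1$ and $w=0$. □

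### A.4 Skeptic resolution

**LEMMA A.5 (PROJECTION).** *An assignment $B$ of normal belief sets is a Skeptic solution if and only if, for every $v$, the function $B(\cdot)[v]$ is defined exactly on the users of $TN_v$ and is a stable solution of $TN_v$.*

**PROOF.** Assume (1) and (2) of Definition 3.1. By (1), the roots of $TN_v$ keep their values, and all users they reach have a defined entry. By (2), no other user does. Shorten the path in (2) so that it starts at its last root. By (1), a non-root agrees with her preferred parent whenever that parent's entry is defined. So the shortened path is live.

Conversely, a lineage in $TN_v$ gives (2). At a non-root, its last mapping comes either from the first parent with a defined entry, or from a lower parent that agrees with that one. This gives (1). Condition (1) is immediate at roots and at deleted users. □

Let $P_v$ and $C_v$ be the sets of users for whom $+$ is possible and certain in $TN_v$, respectively. Then $C_v\subseteq P_v\subseteq A$, and every user of $A$ belongs to every network $TN_w$. By Theorem 2.5, $TN_v$ has stable solutions $b_v^+$ and $b_v^-$ that equal $+$ exactly on $P_v$ and exactly on $C_v$, respectively.

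**LEMMA A.6 (DISJOINTNESS).** *If $v\ne w$, then $P_v\cap C_w=\emptyset$.*

**PROOF.** Let $Z$ be the set of users of $TN_w$ outside $A$. We show that $P_v\cup Z$ is $(-)$-supported in $TN_w$. By Lemma A.2 and Theorem 2.5, the value $-$ is then possible throughout $P_v$, as required.

All ancestors in $TN_w$ of a member of $Z$ lie in $Z$, and the roots among them have value $-$. This gives the required paths for $Z$.

For $x\in P_v$, take a lineage under $b_v^+$. It lies in $P_v$ and starts at a user asserting $v+$, who is a root of $TN_w$. Shorten it to start at its last root of $TN_w$. That root has value $-$, because a user asserting $w+$ cannot lie in $P_v$.

Let $e$ be a mapping of the shortened path, and let $y\in\mathsf{hi}(e)$ in $TN_w$. If $y\notin A$, then $y\in Z$. If $y\in A$, then $y$ also belongs to $TN_v$, where $e$ is live, and so $y\in P_v$. □

**PROOF OF THEOREM 3.2.** Consider the family $(b_u^-)_{u\in D}$, and the same family with $b_v^-$ replaced by $b_v^+$. By Lemma A.6, in either family each user is positive at no more than one value. A user who is positive lies in $A$, so all her other entries are defined and negative. Both families therefore give normal belief sets, and by Lemma A.5 both are Skeptic solutions.

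So every sign that $x$ takes in a stable solution of $TN_v$ occurs as $B(x)[v]$ in a Skeptic solution. By Lemma A.5, no other sign occurs, and $B(x)[v]$ is defined exactly when $x$ belongs to $TN_v$. □

**PROOF OF THEOREM 3.3(b).** Users outside $A$ have no positive beliefs. Let $TN^+$ be the normalized network obtained by keeping only the positive explicit beliefs, as ordinary values. Its user set is $A$. Let $F$ be its core. Call $y\in A$ *$v$-exposed* if

(i) $B_0(y)[v]=-$, or

(ii) $y$ asserts no positive belief and has a parent $z\notin A$ with $B_0(z)[v]=-$, and the preferred parent of $y$ is either $z$ or a member of $[y]_F$.

We claim that $x\in A$ lies in $C_v$ if and only if no $F$-ancestor of $x$ is $v$-exposed.

Run Visit$(x)$ on fresh copies of $TN^+$ and $TN_v$. The first run visits the $F$-ancestors of $x$. By Theorem 2.5, $x\in C_v$ exactly when the second run visits no negative root.

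A user of $A$ who is not a negative root of $TN_v$ has the same parents in both networks, except for parents outside $A$. By flatness, any such parent in $TN_v$ is a negative root. So the two runs coincide until the second one reaches a negative root.

Suppose that this happens. If that root lies in $A$, the first run visits it too, and it satisfies (i). Otherwise it is some $z\notin A$, reached from a visited user $y$. Either $z$ is preferred, or the preferred parent of $y$ was open at line S2 in both runs. In the latter case that parent lies in $[y]_F$, by Lemma A.4. So $y$ satisfies (ii).

Suppose instead that it never happens. Then the runs coincide throughout, and no visited user satisfies (i). None satisfies (ii) either, since by Lemma A.4 the second run would then have visited $z$. This proves the claim.

For the algorithm, first compute $F$ and the certain values $c(x)$ of $TN^+$. A root with a value other than $v$ is $v$-exposed, so $x\in C_v$ requires $c(x)=v$. In that case every $F$-ancestor $y$ of $x$ also has $c(y)=v$.

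Now mark each $y$ for which $c(y)$ is defined and which is $c(y)$-exposed. This takes at most two lookups per user. Propagate the marks along $F$. By the claim and Theorem 3.2, the certain positive beliefs are exactly the beliefs $c(x)+$ at unmarked users. The total time is $O(n)$. □

### A.5 The lower bound

**PROOF OF THEOREM 3.4.** Let $a_1,\dots,a_N$ and $\beta_1,\dots,\beta_N$ be the vectors. We may assume that $N\ge2$ and that no $\beta_l$ is zero. Use values $v_1,\dots,v_N$ and the following users:

- For $i\le N$, a user $r_i$ without parents asserts $v_i+$.
- For $j\le d$, a user $c_j$ without parents asserts $v_i-$ for all $i$ with $a_i[j]=1$.
- For $i\le N$, a user $y_i$ prefers $y_{i-1}$ and has second parent $r_i$. Here $y_0$ denotes the user $g_1$ below.
- For $l\le N$, a chain leaves $y_N$ and has one new user for each $j$ with $\beta_l[j]=1$. That user prefers $c_j$, and her second parent is her predecessor in the chain.
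- Users $g_1,\dots,g_N$ form a cycle of preferred mappings. The second parent of $g_l$ is the last user of chain $l$.

The network is flat and binary, has no ties, and satisfies $n+L=O(Nd)$. In $TN_{v_i}$, the only positive root is $r_i$. The user $c_j$ is a negative root if $a_i[j]=1$, and is deleted otherwise.

Suppose that $a_i$ and $\beta_l$ are orthogonal. Then all the $c_j$ attached to chain $l$ are deleted. The set consisting of $r_i$, all the $y$'s, chain $l$ and all the $g$'s is therefore $(+)$-supported. By Lemma A.2 and Theorems 2.5 and 3.2, $v_i+$ is possible at $g_1$.

Conversely, suppose that a stable solution of $TN_{v_i}$ is positive at a user other than $r_i$. Her lineage passes through $y_i$. Every $y_h$ agrees with her preferred parent, so $g_1$ is positive. The lineage of $g_1$ must traverse some chain $l$ completely. Its mappings are live, so no user on that chain prefers a negative root. Hence $a_i$ and $\beta_l$ are orthogonal. This proves the first claim.

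If there is no orthogonal pair, the same argument shows that $K=N$. To decide the instance, run a listing algorithm for the time it is allowed when $K=N$. An orthogonal pair exists exactly when the algorithm exceeds this time or lists more than $N$ beliefs. This proves the second claim. □

### A.6 The number of rounds

Call $G\subseteq E$ *safe* if $\mathsf{hi}(e)\subseteq[x]_G$ for each $e=(z,p,x)\in G$. The set $G_0$ is safe. If $G_i$ is safe, the following three facts hold.

**(F1)** *If $e$ has child $x$ and $\mathsf{hi}(e)\subseteq[x]_{G_i}$, then $e\in G_{i+1}$.* Indeed, $e\in N_i(x)$. In particular, $G_i\subseteq G_{i+1}$.

**(F2)** *$W_i(s)\subseteq[s]_{G_{i+1}}$, and $\mathsf{hi}(e)\subseteq W_i(s)$ for all $e\in N_i(s)$.* For the first part, members of $W_i(s)$ are reachable from $s$ in $G_i$ and reach $s$ through $N_i(s)$. For the second, the mappings ranked above an eligible mapping are eligible, and their parents lie in $\mathsf{desc}_i(s)$. It follows that $G_{i+1}$ is safe.

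**(F3)** *Every walk in $G_i$ from $s$ to a member of $W_i(s)$ stays in $W_i(s)$.* By safety all its mappings are eligible, so we can apply the closure rule backwards along it. It follows that $W_i(s)$ is a union of SCCs of $G_i$, and that $\mathsf{desc}_i(s)$, $W_i(s)$ and $N_i(s)$ depend only on $[s]_{G_i}$.

So all $G_i$ are safe, and we may use SCCs as arguments. Call an SCC $C$ of $G_i$ *active* if $N_i(C)\not\subseteq G_i$. If no SCC is active, then $G_{i+1}=G_i$, and $G_i$ is the core by safety and (F1).

**LEMMA A.7 (DOUBLING).** *Let $C$ be an active SCC of $G_{i+1}$. Then:*

*(a) $C$ is not an SCC of $G_i$;*

*(b) $C\supseteq W_i(C')$ for some active SCC $C'$ of $G_i$;*

*(c) $W_{i+1}(C)$ contains two distinct active SCCs of $G_i$.*

**PROOF.** (a) Suppose that $C$ is an SCC of $G_i$. By (F1), each mapping $e'$ with child in $C$ and $\mathsf{hi}(e')\subseteq C$ belongs to $G_{i+1}$. If the parent of such an $e'$ lies in $\mathsf{desc}_{i+1}(C)$, it therefore lies in $C$.

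Let $e$ be eligible for $C$ in $G_{i+1}$, with child $x\in C$. If $\mathsf{hi}(e)\not\subseteq C$, take a mapping $e'$ of maximum priority into $x$ from outside $C$. Then $\mathsf{hi}(e')\subseteq C$, and the parent of $e'$ lies in $\mathsf{hi}(e)\subseteq\mathsf{desc}_{i+1}(C)$. This contradicts the previous paragraph. So $\mathsf{hi}(e)\subseteq C$ for every such $e$. It follows that $W_{i+1}(C)=C$ and $N_{i+1}(C)\subseteq G_{i+1}$, so $C$ is not active.

(b) By (a), some mapping of $G_{i+1}\setminus G_i$ has its child in $C$. It belongs to $N_i(C')$ for some $C'$, which is then active. The set $W_i(C')$ meets $C$, so it lies in $C$ by (F2).

(c) Put $W=W_{i+1}(C)$. By (F3), $W$ is a union of SCCs of $G_{i+1}$, and hence of SCCs of $G_i$. Call an SCC $Q\subseteq W$ of $G_i$ *initial* if no mapping of $G_i$ enters it from $W\setminus Q$. Every member of $W$ is reachable in $G_i$ from an initial SCC.

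We first show that every initial $Q$ is active. By (a), there is a user in $C\setminus Q$. By (F3), she has a path to $Q$ in $G_{i+1}$ that stays in $W$. The mapping $e$ by which this path enters $Q$ is not in $G_i$. So $e\in N_i(C')$ for some active $C'$. The set $W_i(C')$ contains the child of $e$, so it lies in $W$ by (F2). By (F3), $G_i$ has a path from $C'$ to $Q$ inside $W$. Since $Q$ is initial, $Q=C'$.

Now suppose that there is only one initial SCC $Q$. Then $W\subseteq\mathsf{desc}_i(Q)$. Thus $Q$ and $C$ reach each other in $G_{i+1}$, and $Q\subseteq C$. Fix $s\in Q$. By (F2), each $e\in N_{i+1}(s)$ has
$$\mathsf{hi}(e)\subseteq W\subseteq\mathsf{desc}_i(s),$$
so it was already eligible for $s$ in $G_i$. Induction on the closure rule gives $W\subseteq W_i(s)$. Therefore $N_{i+1}(s)\subseteq N_i(s)\subseteq G_{i+1}$, which contradicts the assumption that $C$ is active. □

**PROOF OF THEOREM 4.1.** By parts (b) and (c) of Lemma A.7, every active SCC of $G_{i+2}$ contains two distinct active SCCs of $G_i$. So an active SCC of $G_{2j}$ has at least $2^j$ users. For $j=\lfloor\log_2n\rfloor+1$ there is none, and $G_{2j}$ is the core. □
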